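\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Or}{O}

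\title{Testing bosonic and fermionic Gaussian extent\\ with a nearly optimal number of copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian extent of a pure state measures the cost of writing it as a superposition of Gaussian states, and it controls the running time of classical simulation algorithms.
The states of extent one are the Gaussian states, which were recently shown to be testable with a number of copies independent of the number of modes.
We prove this for every bound $\xi\ge1$ on the extent.
For both fermions and bosons, $O(\xi(\xi-1)\eps^{-6}+\eps^{-2}\log\frac1\delta)$ copies suffice to decide, with error probability $\delta$, whether a state has extent at most $\xi$ or is $\eps$-far from all such states.
For $\xi\ge2$ and small $\eps$ this is optimal up to a factor $\log^4(\xi/\eps)$, and the exponent $6$ is optimal for every fixed $\xi>1$.
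The proof combines convex duality with an estimate for the rotation-invariance test on many copies.
\end{abstract}

\section{Introduction}
Many non-Gaussian states of interest are superpositions of a few Gaussian states.
Examples include optical cat states and short expansions in Slater determinants.
A standard measure of the size of such a superposition is the \emph{Gaussian extent}: the least value of $(\sum_i\abs{c_i})^2$ over decompositions $\psi=\sum_ic_ig_i$ into pure Gaussian states, where for bosons we allow limits of such sums.
It equals one precisely for Gaussian states.
It is at most $r$ for a superposition of $r$ orthogonal Gaussian states, however different their covariance matrices are.

Bri\"et, Castro-Silva, Walter and Witteveen~\cite[Thm.~1.1]{BCWW} proved that Gaussianity can be tested with $O(\eps^{-2}\log\frac1\delta)$ copies, for any number of modes; see also~\cite{Iyer,Rad,WL}.
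Their tests check a symmetry that superpositions of Gaussian states generally lack.
We show that their sample bound is nevertheless the case $\xi=1$ of a theorem that holds for every value of the extent.

\begin{theorem}[Testing Gaussian extent]\label{thm:main}
Let $\xi\ge1$, $\eps\in(0,1]$ and $\delta\in(0,\frac13]$.
For any number of fermionic or bosonic modes, there is a test on
\[
O\Bigl(\frac{\xi(\xi-1)}{\eps^6}+\frac1{\eps^2}\log\frac1\delta\Bigr)
\]
copies of a pure state $\psi$ with the following guarantee.
If $\psi$ has Gaussian extent at most $\xi$, the test accepts with probability at least $1-\delta$, and with certainty when $\xi=1$.
If $\abs{\ip\phi\psi}^2\le1-\eps^2$ for all states $\phi$ of Gaussian extent at most $\xi$, it rejects with probability at least $1-\delta$.
\end{theorem}

The implied constant is universal, and nothing is assumed about the energy or the parity of $\psi$.
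There is also a tolerant version (Theorem~\ref{thm:general}).
For any $0\le\eps_1<\eps_2\le1$ and $\eps=\eps_2-\eps_1$, it distinguishes trace distance at most $\eps_1$ from trace distance at least $\eps_2$ to the states of extent at most $\xi$, using $O(\xi^2\eps^{-6}+\eps^{-2}\log\frac1\delta)$ copies.

The sixth power of $1/\eps$ is necessary as soon as $\xi>1$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $\eps_0>0$ such that the following holds for both fermions and bosons.
Let $\xi>1$, $\Delta=\sqrt\xi-1$, $0<\eps\le\eps_0\min\{1,\Delta\}$ and $\delta\in(0,\frac13]$.
For a suitable number of modes, every test with the guarantee of Theorem~\ref{thm:main} uses
\[
\Omega\Bigl(\frac{\Delta^4}{\eps^6\log^4(\Delta/\eps)}+\frac1{\eps^2}\log\frac1\delta\Bigr)
\]
copies.
\end{theorem}

For $\xi\ge2$ we have $\Delta^4=\Theta(\xi^2)$, so the two bounds match up to a factor $\log^4(\xi/\eps)$.

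Our results concern sample complexity.
The tests measure all copies jointly, and we do not claim an efficient implementation.
Two-sided error is unavoidable for $\xi>1$.
Indeed, let $g$ be Gaussian and let $v$ be a finite linear combination of Gaussian states.
Then the normalization of $g+zv$ has extent at most $\xi$ for all small $z\in\CC$.
The rejecting operator of a perfectly complete test therefore annihilates the polynomial $(g+zv)^{\ot n}$, and hence $v^{\ot n}$.
Such $v$ are dense, so the test accepts every state.

The upper bound uses a single property of Gaussian states.
Let $\GG$ be any set of pure states, let $P_n$ project onto the closed span of their $n$-th tensor powers, and let $F=\sup_{g\in\GG}\abs{\ip g\psi}$.
The test $P_n$ accepts $\psi^{\ot n}$ with probability at least $F^{2n}$.
We need an approximate converse.

\begin{theorem}[Extent testing from an overlap bound, informal]\label{thm:informal}
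Suppose that $\norm{P_n\psi^{\ot n}}^2\le\prod_{i=1}^n\bigl(F^2+\frac\kappa i(1-F^2)\bigr)$ for all $n$ and $\psi$.
Then Theorem~\ref{thm:main} holds for the extent with respect to $\GG$, with a constant depending only on $\kappa$.
\end{theorem}

We prove that Gaussian states satisfy this hypothesis with $\kappa=4$.

\subsection{Techniques}
To prove the hypothesis of Theorem~\ref{thm:informal}, we consider the largest overlap of $\psi$ with the one-copy marginal of a rotation-invariant state on $n$ copies.
A computation with spherical harmonics shows that this quantity drops by only $O(n^{-2})$ when a copy is added.
A de Finetti theorem bounds its limit by $F^2$.
The de Finetti theorem is used only in the limit, so no dependence on the dimension enters.

We next sketch the proof of Theorem~\ref{thm:informal}.
A state of extent at most $\xi$ is close to a state $x=\frac rk(g_1+\dots+g_k)$ with $r\le\sqrt\xi$ and $k=O(1+(\xi-1)/\eps^2)$.
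We lift $x^{\ot j}$ to a vector that lists all monomials of degree $j$ in $x,g_1,\dots,g_k$.
Projecting onto the span of the lifts and compressing back gives one operator $E_j$ that dominates $\proj x^{\ot j}$ for all such $x$.

If $\psi$ is far from the states of extent at most $\xi$, convex duality provides a witness $u$ for this fact.
The witness depends on $\psi$, but the test never has to find it.
It enters only the analysis, through the identity
\[
\ip\psi x^j=\Bigl(\ip{\psi-u}x+\frac rk\sum_i\ip u{g_i}\Bigr)^j,
\]
which is a linear relation satisfied by all lifts.
The right-hand side involves the $g_i$ separately, so the overlap bound applies to each of them.
This shows that $E_j$ has small expectation in $\psi^{\ot j}$.
Finally, operator monotonicity turns the operators $E_j$ into a measurement.

For the lower bound, we embed $d\times d$ matrices into the four-particle sector so that the extent is nearly proportional to the squared trace norm.
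Giving this sector weight $\Theta(\eps^2)$ reduces a spectral estimation problem in dimension $d=\Theta(\Delta^2/\eps^2)$ to extent testing.

\subsection{Prior work}
The closest results are the Gaussianity tests of~\cite{BCWW} and the independent ones of Iyer et al.~\cite{Iyer}, Yaghubi Rad et al.~\cite{Rad}, and West and Larocca~\cite{WL}.
Matching lower bounds and tolerant versions appear in~\cite{Iyer,Rad}.
The tolerant test of~\cite{Iyer} needs a constant ratio between the thresholds.
That of~\cite{Rad} uses rotation invariance on many copies, as we do, and needs the lower threshold to be small compared to the relative gap.
All of these results concern $\xi=1$.
We know of no earlier mode-independent test for a fixed $\xi>1$ and arbitrarily small $\eps$.

Extent was introduced for stabilizer states by Bravyi et al.~\cite{BBC}.
Its Gaussian versions and their use in simulation are developed in~\cite{DK,ROK,Hahn}.

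Several of our tools have precedents.
Lemma~\ref{lem:sparse} is a stratified form of Maurey's sampling argument, which is the sparsification step of~\cite{BBC,DK}.
Building a measurement from one operator that dominates a family of tensor powers is familiar from universal coding~\cite{Hayashi}.
The first case of Lemma~\ref{lem:zonal} is the eigenvalue estimate behind the induction of Carlen, Carvalho and Loss for the Kac walk~\cite{CCL}, whose relevance to Gaussianity testing was shown in~\cite{BCWW}.
Our lower bound is a reduction from a theorem of Wang~\cite{Wang}; see~\cite{FOW,LJ} for related nearly quadratic bounds.
The reduction uses the random purification channel~\cite{TWZ} and dilutes hard instances as in~\cite{OW}.

\section{Preliminaries}
Let $\HH$ be a separable Hilbert space.
States are unit vectors, and $\ev O_\psi=\ip\psi{O\psi}$.
The \emph{angle} $\arccos\abs{\ip\phi\psi}$ between states satisfies the triangle inequality, and its sine is the trace distance.
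A gap $\eps$ between two trace distances thus gives a gap of at least $\eps$ between the angles.

Let $\GG\subseteq\HH$ be a nonempty set of states closed under multiplication by phases, and let $K$ be its closed convex hull.
For $\xi\ge1$ we write $R=\sqrt\xi$ throughout.
The set $\EE_\xi$ of states of \emph{extent at most $\xi$} consists of the unit vectors in $RK$.
Put
\[
\norm u_\GG=\sup_{g\in\GG}\abs{\ip gu},\qquad
\theta_\xi(\psi)=\inf_{\phi\in\EE_\xi}\arccos\abs{\ip\phi\psi}.
\]
Let $P_n$ be the orthogonal projection onto the closed span of $\{g^{\ot n}:g\in\GG\}$, with $P_0=1$.
We say that $\GG$ satisfies the \emph{overlap bound} with constant $\kappa\ge1$ if
\begin{equation}\label{eq:overlap}
\norm{P_nu^{\ot n}}^2\le\prod_{i=1}^n\Bigl(\norm u_\GG^2+\frac\kappa i\bigl(\norm u^2-\norm u_\GG^2\bigr)\Bigr)
\qquad(u\in\HH,\ n\ge1).
\end{equation}
We estimate such products by
\begin{equation}\label{eq:product}
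\prod_{i=1}^n\Bigl(a+\frac bi\Bigr)\le e^{b/D}(a+D)^n\qquad(a,b\ge0,\ D>0).
\end{equation}
To see this, note that $(a+b/i)/(a+D)\le\max\{1,b/(Di)\}$.
The product of these maxima equals $(b/D)^l/l!$ for some $l\ge0$.

\section{Tests for superpositions from overlap bounds}\label{sec:general}
In this section $\GG$ is any set satisfying~\eqref{eq:overlap}.
Our goal is Theorem~\ref{thm:general}.
We begin with the dual witness.
Although $\EE_\xi$ is not convex, the fidelity with it is the value of a convex program.

\begin{lemma}\label{lem:dual}
Let $\psi$ be a state and $\theta=\theta_\xi(\psi)$.
The infimum defining $\theta$ is unchanged if it is restricted to unit vectors in $R\conv\GG$.
Moreover, there is $u\in\HH$ such that, with $s=R\norm u_\GG$,
\[
\norm{\psi-u}+s=\cos\theta\qquad\text{and}\qquad\norm u^2=s^2+\sin^2\theta.
\]
\end{lemma}
\begin{proof}
Let $B$ be the closed unit ball, and let $x$ maximize $\Re\ip\psi z$ over $z$ in the weakly compact set $RK\cap B$.
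The maximum is at least $\cos\theta$.
By approximating and rescaling, $R\conv\GG\cap B$ is dense in $RK\cap B$.
Each of its points lies in $C\cap B$ for some polytope $C$ with vertices in $R\GG$.
An extreme point of $C\cap B$ of norm less than one would be a vertex of $C$, which is impossible since $R\ge1$.
So the maximum over $C\cap B$ is attained at a unit vector.
This proves the first claim and shows that $\Re\ip\psi x=\cos\theta$.

The point $0\in RK$ satisfies the constraint $\norm z^2\le1$ strictly.
Hence there is a Lagrange multiplier $t\ge0$ with $t(1-\norm x)=0$ such that $x$ maximizes $\Re\ip\psi z-\frac t2\norm z^2$ over $RK$.
Put $u=\psi-tx$.
By the first-order condition, $x$ maximizes $\Re\ip uz$ over $RK$.
Thus $s=\Re\ip ux=\cos\theta-t$ and $\norm{\psi-u}=t$.
Finally, $\norm u^2=1-2t\cos\theta+t^2=s^2+\sin^2\theta$.
\end{proof}

Let $\NN_k$ be the set of unit vectors of the form $\frac rk(g_1+\dots+g_k)$ with $g_i\in\GG$ and $0<r\le R$.
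Plain random sampling can produce a vector of norm less than one, and normalizing it would violate $r\le R$.
The next lemma avoids this loss.

\begin{lemma}\label{lem:sparse}
Every unit vector $\phi\in R\conv\GG$ is within angle $3\sqrt{(\xi-1)/k}$ of an element of $\NN_k$.
\end{lemma}
\begin{proof}
Write $\phi=\int_0^1y(t)\,dt$ for a step function $y$ with values in $R\GG$, ordered so that $Z(t)=\Re\ip\phi{y(t)}$ is nondecreasing.
Then $\int Z=1$ and $\int\norm{y-\phi}^2=\xi-1$.
Let $y_i=y(t_i)$, where the $t_i$ are independent and uniform in $[\frac{i-1}k,\frac ik]$, and set
\[
x=\tfrac1k\bigl(y_2+\dots+y_k+y(1)\bigr).
\]
Monotonicity gives $\Re\ip\phi x\ge\frac1k\sum_{i=1}^kZ(i/k)\ge1$ for every outcome.
Hence $\norm x\ge1$ and $x/\norm x\in\NN_k$.
Next,
\[
x-\phi=\Bigl(\frac1k\sum_{i=1}^ky_i-\phi\Bigr)-\frac{y_1-\phi}k+\frac{y(1)-\phi}k.
\]
Each of the three terms has mean squared norm at most $(\xi-1)/k$.
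For the first two, use independence and $\sum_i\mathbb E\norm{y_i-\phi}^2=k(\xi-1)$.
For the third, use $\norm{y(1)-\phi}^2=\xi+1-2Z(1)\le\xi-1$.
So some outcome has $\norm{x-\phi}\le3\sqrt{(\xi-1)/k}$.
Since $\abs{\ip\phi x}\ge1$, the tangent of the angle between $\phi$ and $x/\norm x$ is at most $\norm{x-\phi}$.
\end{proof}

The following construction is the main step.

\begin{proposition}\label{prop:dominate}
For all $k\ge1$ and $j\ge0$ there is a bounded operator $E_j$ on $\HH^{\ot j}$ such that $E_j\ge\proj x^{\ot j}$ for all $x\in\NN_k$, and
\[
\ev{E_j}_{\psi^{\ot j}}\le\binom{j+k}k\,e^{7\kappa k\xi/\gamma^2}\cos^{2j}\bigl(\theta_\xi(\psi)-\gamma\bigr)
\]
for all states $\psi$ and all $0<\gamma\le\theta_\xi(\psi)$.
\end{proposition}
\begin{proof}
Let $J$ be the set of tuples $\mathbf j=(j_0,\dots,j_k)$ of nonnegative integers with sum $j$, so that $\abs J=\binom{j+k}k$.
Every $x\in\NN_k$ can be written as $x=\frac Rk\sum_iv_i$, where each $v_i$ is a multiple of an element of $\GG$ and $\norm{v_i}\le1$.
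Fix such a representation for each $x$, and define
\[
\Phi_x=\abs J^{-1/2}\bigoplus_{\mathbf j\in J}x^{\ot j_0}\ot v_1^{\ot j_1}\ot\dots\ot v_k^{\ot j_k}\ \in\ \bigoplus_{\mathbf j\in J}\HH^{\ot j}.
\]
Let $Q$ project onto the closed span of the $\Phi_x$.
Let $\iota$ embed $\HH^{\ot j}$ as the summand $(j,0,\dots,0)$, and put
\[
E_j=\abs J\,\iota^\dagger Q\iota.
\]
Since $\norm{\Phi_x}\le1$, we have $Q\ge\proj{\Phi_x}$, and therefore $E_j\ge\proj x^{\ot j}$.

Now fix $\psi$, take $\theta,u,s$ from Lemma~\ref{lem:dual}, and let
\[
w=\bigoplus_{\mathbf j\in J}\binom j{j_0,\dots,j_k}(\psi-u)^{\ot j_0}\ot\bigotimes_{i=1}^k\Bigl(\frac Rk\Bigr)^{j_i}P_{j_i}u^{\ot j_i}.
\]
As $P_lv_i^{\ot l}=v_i^{\ot l}$, the multinomial theorem gives
\[
\abs J^{1/2}\ip w{\Phi_x}=\Bigl(\ip{\psi-u}x+\frac Rk\sum_i\ip u{v_i}\Bigr)^j=\ip\psi x^j=\abs J^{1/2}\ip{\iota\psi^{\ot j}}{\Phi_x}
\]
for all $x\in\NN_k$.
Hence $Q\iota\psi^{\ot j}=Qw$, which implies $\ev{E_j}_{\psi^{\ot j}}\le\abs J\,\norm w^2$.

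Put $\eta=\cos(\theta-\gamma)-\cos\theta>0$, $b=\kappa\xi\norm u^2$ and $D=\eta(2s+\eta)$.
By~\eqref{eq:overlap} and~\eqref{eq:product},
\[
R^{2l}\norm{P_lu^{\ot l}}^2\le\prod_{i=1}^l\Bigl(s^2+\frac bi\Bigr)\le e^{b/D}(s+\eta)^{2l}\qquad(l\ge0).
\]
Bounding $\norm w$ by the sum of the norms of its components, we obtain
\[
\norm w^2\le e^{kb/D}\bigl(\norm{\psi-u}+s+\eta\bigr)^{2j}=e^{kb/D}\cos^{2j}(\theta-\gamma).
\]
It remains to bound $b/D$.
We have $\eta=2\sin\frac\gamma2\sin(\theta-\frac\gamma2)\ge2\sin\frac\gamma2\sin\frac\theta2$.
This is at least $2\sin^2\frac\gamma2$ and at least $\sin\frac\gamma2\sin\theta$.
Since $s\le1$ and $\gamma\le\pi/2$,
\[
\frac b{\kappa\xi D}=\frac{s^2+\sin^2\theta}{\eta(2s+\eta)}\le\frac1{2\eta}+\frac{\sin^2\theta}{\eta^2}\le\frac5{4\sin^2(\gamma/2)}\le\frac7{\gamma^2}.\qedhere
\]
\end{proof}

The operators $E_j$ need not be contractions, and their expectations may be exponentially small even for states near $\NN_k$.
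They still give rise to a good measurement.

\begin{lemma}\label{lem:test}
Let $\NN$ be a nonempty set of states, and let $E_0,\dots,E_n$ be bounded operators with $E_j\ge\proj x^{\ot j}$ for all $x\in\NN$.
Let $0<\alpha<\beta<\pi/2$ and $M\ge1$.
There is an $n$-copy test that, with error probability at most $\sqrt M\cos^n(\beta-\alpha)$,
\begin{enumerate}[(i),itemsep=0pt]
\item accepts every $\psi$ within angle $\alpha$ of an element of $\NN$, and
\item rejects every $\psi$ with $\ev{E_j}_{\psi^{\ot j}}\le M\cos^{2j}\beta$ for all $j\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu=\tan\beta/\tan\alpha>1$ and $W=\sum_{S\subseteq[n]}(\mu-1)^{\abs S}E_S$, where $E_S$ is $E_{\abs S}$ acting on the copies in $S$.
For every $x\in\NN$ we have $W\ge(I+(\mu-1)\proj x)^{\ot n}$.
Inversion reverses the operator order, so
\[
W^{-1}\le\bigl(I-(1-\mu^{-1})\proj x\bigr)^{\ot n}.
\]
For $\tau>0$, take the accepting operator $W(W+\tau)^{-1}\le W/\tau$.
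The rejecting operator is $\tau(W+\tau)^{-1}\le\tau W^{-1}$.
The error probabilities in (i) and (ii) are then at most
\[
\tau\bigl(\sin^2\alpha+\mu^{-1}\cos^2\alpha\bigr)^n\qquad\text{and}\qquad\frac M\tau\bigl(\sin^2\beta+\mu\cos^2\beta\bigr)^n,
\]
respectively.
By the choice of $\mu$, their product is $M\cos^{2n}(\beta-\alpha)$.
Choose $\tau$ to make them equal.
\end{proof}

\begin{theorem}[Extent testing from an overlap bound]\label{thm:general}
Suppose that $\GG$ satisfies~\eqref{eq:overlap}.
Let $\xi\ge1$, $\delta\in(0,\frac13]$, $0\le\theta_1<\theta_2\le\pi/2$ and $\eps=\theta_2-\theta_1$.
One can distinguish $\theta_\xi(\psi)\le\theta_1$ from $\theta_\xi(\psi)\ge\theta_2$ with error probability at most $\delta$ using
\[
O_\kappa\Bigl(\frac{\xi(\xi-1)}{\eps^6}+\frac\xi{\eps^4}+\frac1{\eps^2}\log\frac1\delta\Bigr)
\]
copies.
If $\theta_1=0$, the middle term can be omitted.
If in addition $\xi=1$, the test can be chosen perfectly complete.
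\end{theorem}
\begin{proof}
Let $\gamma=\eps/4$, $k=\lfloor9(\xi-1)/\gamma^2\rfloor+1$, $\alpha=\theta_1+\gamma$ and $\beta=\theta_2-\gamma$.
Note that $3\sqrt{(\xi-1)/k}<\gamma$.
If $\theta_\xi(\psi)\le\theta_1$, Lemmas~\ref{lem:dual} and~\ref{lem:sparse} therefore place $\psi$ within angle $\alpha$ of an element of $\NN_k$.
If $\theta_\xi(\psi)\ge\theta_2$, Proposition~\ref{prop:dominate} gives condition (ii) of Lemma~\ref{lem:test} with $M=\binom{n+k}ke^{7\kappa k\xi/\gamma^2}$.
We have
\[
\binom{n+k}k\le\gamma^{-2k}(1+\gamma^2)^{n+k}\le e^{n\gamma^2+k/\gamma^2}\qquad\text{and}\qquad\cos(\beta-\alpha)\le e^{-2\gamma^2}.
\]
So the error probability is at most $\exp(4\kappa k\xi/\gamma^2-n\gamma^2)$.
It suffices to take $n\ge4\kappa k\xi/\gamma^4+\gamma^{-2}\log\frac1\delta$, which proves the first claim.

Now let $\theta_1=0$.
If $\xi-1\ge\eps^2/16$, the first term absorbs the middle one.
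Otherwise we apply Lemma~\ref{lem:test} with $\NN=\GG$, $E_j=P_j$, $\alpha=\eps/4$ and $\beta=\eps/2$.
A state $\psi\in\EE_\xi$ has $1=\ip\psi\psi\le R\norm\psi_\GG$, so its angle to $\GG$ is at most $\arctan\sqrt{\xi-1}<\alpha$.
If $\theta_\xi(\psi)\ge\eps$, then $\sigma=1-\norm\psi_\GG^2\ge\sin^2\eps$, because $\GG\subseteq\EE_\xi$.
By~\eqref{eq:overlap}, and~\eqref{eq:product} with $D=\sigma/2$,
\[
\ev{P_j}_{\psi^{\ot j}}\le e^{2\kappa}(1-\sigma/2)^j\le e^{2\kappa}\cos^{2j}(\eps/2).
\]
So $M=e^{2\kappa}$ works, and $n=O_\kappa(\eps^{-2}\log\frac1\delta)$ copies suffice.
For $\xi=1$, the last display shows that we may simply measure $P_n$, which accepts every state in the closure of $\GG$.
\end{proof}

\section{Overlap bounds from rotation symmetry}\label{sec:rotation}
We now isolate the structure shared by fermions and bosons.
Let $H_n$ be $\Or(n)$ for all $n$, or else let it be the stabilizer of the all-ones vector $\mathbf1$ in $\Or(n)$ for all $n$.
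Both groups contain the permutation matrices.
Let $\pi_n$ be a continuous unitary representation of $H_n$ on $\HH^{\ot n}$.
Write $V_n$ for the space of invariant vectors, $\Pi_n$ for the projection onto it, and $\tau\in H_{n+1}$ for the transposition of the last two coordinates.
We assume the following.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $\pi_{n+1}(O\oplus1)=\pi_n(O)\ot I$ for all $O\in H_n$.
\item $V_n\subseteq\Sym^n(\HH)$, and $\pi_{n+1}(\tau)$ agrees on $V_n\ot\HH$ with the swap of the last two copies.
\item $g^{\ot n}\in V_n$ for all $g\in\GG$, and every state $v$ with $v^{\ot4}\in V_4$ lies in $\GG$.
\end{enumerate}
By (A1), $V_{n+1}\subseteq V_n\ot\HH$.

\begin{lemma}\label{lem:zonal}
Let $n\ge4$ and $c_n=\frac3{n(n-1)}$. Then
\[
(\Pi_n\ot I)\,\pi_{n+1}(\tau)\,(\Pi_n\ot I)\le c_nI+(1-c_n)\Pi_{n+1}.
\]
\end{lemma}
\begin{proof}
In both cases $H_{n+1}\cong\Or(d)$, and $H_n$ is the stabilizer of a unit vector $e\in\RR^d$.
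Put $t=\langle e,\tau e\rangle$.
In the first case, $d=n+1$, $e=e_{n+1}$ and $t=0$.
In the second, $d=n$, the vector $e$ is the normalized projection of $e_{n+1}$ onto $\mathbf1^\perp$, and $t=-1/n$.

The irreducible representations of $\Or(d)$ with a nonzero $H_n$-invariant vector are the spaces of spherical harmonics of degree $\ell\ge0$.
In each of them this vector is unique up to scaling.
Our operator multiplies it by the normalized Gegenbauer polynomial $Z_\ell(t)$, which by Laplace's formula~\cite[\S18.10]{DLMF} is
\[
Z_\ell(t)=\mathbb E\bigl(t+\mathrm i\sqrt{1-t^2}\,w\bigr)^\ell.
\]
Here $w$ is a coordinate of a uniform unit vector in $\RR^{d-1}$, so $\mathbb Ew^2=\frac1{d-1}$ and $\mathbb Ew^4=\frac3{d^2-1}$.
Degree zero corresponds to $\Pi_{n+1}$, so it suffices to show $Z_\ell(t)\le c_n$ for $\ell\ge1$.
For $\ell\ge4$ we use $\abs{Z_\ell(t)}\le\mathbb E(t^2+(1-t^2)w^2)^2$.

In the first case, $Z_1=Z_3=0$, $Z_2=-1/n$, and the bound for $\ell\ge4$ is $\frac3{n(n+2)}$.
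In the second, $Z_1=Z_2=-1/n$, while $Z_3$ and the bound for $\ell\ge4$ both equal $\frac{3n+2}{n^3}$.
All these numbers are at most $c_n$.
\end{proof}

We use the weak quantum de Finetti theorem~\cite[Thm.~2.2]{LNR} in the following form.
For any states $\Phi_N\in\Sym^N(\HH)$, there are a subsequence and a probability measure $\mu$ on the unit ball of $\HH$ such that, for each $l$, the $l$-copy marginals converge to $\int\proj v^{\ot l}d\mu(v)$ when tested against compact operators.

\begin{theorem}\label{thm:rotation}
Assume (A1)--(A3).
For every state $u$ and every $n\ge1$, with $F=\norm u_\GG$,
\[
\norm{P_nu^{\ot n}}^2\le\norm{\Pi_1u}^2\prod_{i=4}^n\Bigl(F^2+\frac4i(1-F^2)\Bigr).
\]
In particular, $\GG$ satisfies the overlap bound with $\kappa=4$.
\end{theorem}
\begin{proof}
Define $T_n\colon\HH^{\ot(n-1)}\to\HH^{\ot n}$ by $T_n\Phi=\Pi_n(\Phi\ot u)$, and let $f_n=\norm{T_n}^2\le1$.
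Take the partial expectation of Lemma~\ref{lem:zonal} in the state $u$ on the last copy.
The partial expectation of a swap is $\proj u$, so (A2) gives
\[
T_nT_n^\dagger=\Pi_n(I\ot\proj u)\Pi_n\le c_nI+(1-c_n)T_{n+1}^\dagger T_{n+1}.
\]
Taking norms yields $1-f_n\ge(1-c_n)(1-f_{n+1})$.
For $n\ge4$ we have $\sum_{i\ge n}c_i=\frac3{n-1}\le\frac4n$, and hence
\begin{equation}\label{eq:telescope}
1-f_n\ge\Bigl(1-\frac4n\Bigr)(1-f_N)\qquad(4\le n\le N).
\end{equation}

Choose states $\Phi_N\in V_N$ with $\ev{I\ot\proj u}_{\Phi_N}\ge f_N-1/N$, and apply the de Finetti theorem.
The four-copy marginals are supported on $V_4$.
Testing against the projections onto the vectors of an orthonormal basis of $V_4^\perp$ shows that $v^{\ot4}\in V_4$ for $\mu$-almost every $v$.
By (A3), such a $v$ is a multiple of an element of $\GG$.
Along the subsequence, therefore,
\[
f_N\to\int\abs{\ip uv}^2d\mu(v)\le F^2.
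\]
With~\eqref{eq:telescope}, this gives $f_n\le F^2+\frac4n(1-F^2)$ for all $n\ge4$.

Finally, $P_n\le\Pi_n$ by (A3), and $\Pi_nu^{\ot n}=T_n\Pi_{n-1}u^{\ot(n-1)}$ by (A1).
Thus $\norm{P_nu^{\ot n}}^2\le\norm{\Pi_1u}^2f_2\cdots f_n$, which proves the inequality.
It implies~\eqref{eq:overlap} by homogeneity, because the omitted factors with $i\le3$ are at least one.
\end{proof}

\section{Testing fermionic Gaussian extent}\label{sec:fermions}
For $m$ fermionic modes, $\HH=\bigwedge\CC^m$.
The Gaussian states form the set $\GG=\GG^+\cup\GG^-$, split by parity.
The states $g_0\exp(\omega)$ with $g_0\in\CC$ and $\omega\in\bigwedge^2\CC^m$ form a dense subset of $\GG^+$.
Any Majorana operator is a unitary that exchanges the two parity sectors and maps $\GG^+$ onto $\GG^-$.
See~\cite{Bravyi} for background.

\begin{theorem}\label{thm:fermions}
The fermionic Gaussian states satisfy the overlap bound with $\kappa=4$.
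\end{theorem}
\begin{proof}
We first verify (A1)--(A3) for $\GG^+$.
Identify $\HH^{\ot n}$ with $\bigwedge(\CC^n\ot\CC^m)$ by taking the exterior product of the factors in order.
For $O\in\Or(n)$, let $\pi_n(O)$ be the algebra automorphism induced by $O\ot I_m$.
Then (A1) holds.

Diagonal sign matrices act as products of parity operators, so every copy is even in $V_n$.
An adjacent transposition acts as the swap, with a minus sign only if both copies are odd.
This proves (A2).

The vector $\exp(\omega)^{\ot n}$ is the exponential of the invariant two-form $I_n\ot\omega$.
By density, $g^{\ot n}\in V_n$ for all $g\in\GG^+$.
Conversely, if $v^{\ot4}\in V_4$, then $v$ is even and $v^{\ot2}$ is $\mathrm{SO}(2)$-invariant.
This invariance characterizes Gaussian states~\cite[Lem.~5.1 and \S5.1]{BCWW}, which proves (A3).

Theorem~\ref{thm:rotation} now applies to $\GG^+$, with $\Pi_1$ the projection onto the even sector.
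Conjugating by a Majorana operator gives the corresponding statement for $\GG^-$.
Let $u=u_++u_-$ be a state, split by parity, and let $F=\norm u_\GG$.
The projection $P_n$ is the orthogonal sum of the projections for $\GG^+$ and $\GG^-$.
The factors in Theorem~\ref{thm:rotation} are nondecreasing in the fidelity, and $\norm u_{\GG^\pm}\le F$.
Hence
\[
\norm{P_nu^{\ot n}}^2\le\bigl(\norm{u_+}^2+\norm{u_-}^2\bigr)\prod_{i=4}^n\Bigl(F^2+\frac4i(1-F^2)\Bigr),
\]
which implies~\eqref{eq:overlap}.
\end{proof}

\section{Testing bosonic Gaussian extent}\label{sec:bosons}
For $m$ bosonic modes, $\HH=L^2(\RR^m)$.
The Gaussian states are the normalized multiples of $\exp(-x^TAx+b^Tx)$, where $A$ is complex symmetric with positive definite real part and $b\in\CC^m$.
Those with $b=0$ are the mean-zero Gaussian states.

\begin{theorem}\label{thm:bosons}
The bosonic Gaussian states satisfy the overlap bound with $\kappa=4$, and so do the mean-zero bosonic Gaussian states.
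\end{theorem}
\begin{proof}
Let $O\in\Or(n)$ act on $\HH^{\ot n}=L^2(\RR^n\ot\RR^m)$ through the change of coordinates $O\ot I_m$.
In the mean-zero case take $H_n=\Or(n)$, and in the general case take the stabilizer of $\mathbf1$.
Then (A1) is immediate, and (A2) holds because permutation matrices permute the copies.
The wave function of $g^{\ot n}$ depends only on $\sum_ax_a^TAx_a$ and $b^T\sum_ax_a$, so it is $H_n$-invariant.

Suppose that $v^{\ot4}\in V_4$.
In the mean-zero case, $v^{\ot2}$ is $\mathrm{SO}(2)$-invariant, which characterizes mean-zero Gaussian states~\cite[Prop.~6.1]{BCWW}.
In the general case, $v^{\ot4}$ is invariant under the rotations of the plane spanned by $e_1-e_2$ and $e_3-e_4$.
This is the four-copy condition of~\cite[Prop.~6.3]{BCWW}, which characterizes Gaussian states with no assumption on moments.
So (A3) holds, and Theorem~\ref{thm:rotation} applies.
\end{proof}

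\begin{proof}[Proof of Theorem~\ref{thm:main}]
A state that must be rejected has $\theta_\xi(\psi)\ge\arcsin\eps\ge\eps$.
By Theorems~\ref{thm:fermions} and~\ref{thm:bosons}, we may apply Theorem~\ref{thm:general} with $\kappa=4$, $\theta_1=0$ and $\theta_2=\eps$.
\end{proof}

\section{A lower bound on the number of copies}\label{sec:lower}
In this section $\GG$ is the set of all fermionic or all bosonic Gaussian states.
We write vectors as power series in anticommuting or commuting creation operators applied to the vacuum.
Square-free monomials are then orthonormal.
All bosonic Gaussian states, and a dense set of the even fermionic ones, have the form
\begin{equation}\label{eq:exp}
g=g_0\exp(\ell+\omega),
\end{equation}
where $\omega$ is quadratic, $\ell$ is linear, and $\ell=0$ for fermions.
For matrices, $\norm\cdot_1$, $\norm\cdot_2$ and $\norm\cdot_\infty$ denote the Schatten norms.

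\subsection{Embedding the trace norm}

\begin{lemma}\label{lem:embed}
Let $d\ge1$ and $\lambda>0$.
For some number of modes, there are a linear isometry $X\colon(\CC^{d\times d},\norm\cdot_2)\to\HH$, a Gaussian state $h$ orthogonal to its image, and a number $c\in[\frac18,1]$ such that
\begin{enumerate}[(i),itemsep=0pt]
\item $cX(M)\in K$ whenever $\norm M_1\le1$, and
\item $\norm{h+c^{-1}X(U)}_\GG\le1+\lambda$ for every unitary matrix $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be large.
Take creation operators $a_{i\alpha},b_\alpha,a'_{i\alpha},b'_\alpha$ of distinct modes, with $i\le d$ and $\alpha\le D$.
We add some spare modes in Step~3; the estimates before that do not depend on their number.
Define
\[
q_i=\frac1{\sqrt D}\sum_\alpha a_{i\alpha}b_\alpha,\qquad
q'_j=\frac1{\sqrt D}\sum_\alpha a'_{j\alpha}b'_\alpha,\qquad
X(M)=\sum_{i,j}M_{ij}q_iq'_j.
\]
Then $X$ is an isometry.
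Let $c=\sup_{g\in\GG}\norm{X^\dagger g}_\infty\le1$.
The vector $\exp(\frac12(q_1+q'_1))$ has squared norm $(1+\frac1{4D})^{2D}$ for fermions and $(1-\frac1{4D})^{-2D}$ for bosons, so its norm is at most $2$.
Its inner product with $q_1q_1'$ is $\frac14$.
Hence $c\ge\frac18$.

\emph{Step 1: proof of (i).}
The closed convex set $K$ is preserved by phases and by unitary changes of modes, and hence by averages of such maps.
The projection $XX^\dagger$ is such an average.
Indeed, averaging phase shifts against a character projects onto the sector with one particle of each type $a,b,a',b'$ and none elsewhere.
We then average over $V\in\mathrm U(D)$, acting as $V$ on the index $\alpha$ of $a$ and as $\overline V$ on $b$, and do the same independently for the primed modes.
This projects onto the span of the $q_iq'_j$.

Consequently, the closed convex set $\{M:X(M)\in K\}$ contains $X^\dagger g$ for all $g\in\GG$.
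It is invariant under left and right multiplication by unitaries, since these are changes of modes.
Bring $X^\dagger g$ to diagonal form by its singular value decomposition, and average it with its product with $\operatorname{diag}(1,-1,\dots,-1)$.
This shows that the set contains a matrix of rank at most one with norm $\norm{X^\dagger g}_\infty$.
It thus contains all rank-one matrices of norm $c$, and (i) follows by convexity.

\emph{Step 2: for large $D$, we have $c^{-1}\norm{X^\dagger g}_1\le1+\lambda/2$ for all $g\in\GG$.}
Odd fermionic states have $X^\dagger g=0$, so we may assume~\eqref{eq:exp}.
If $\norm M_2=1$, the one-particle density matrix of $X(M)$ has operator norm at most $1/D$.
So if $\Gamma$ projects at most two orthonormal modes onto their vacuum, then
\begin{equation}\label{eq:delete}
\norm{X^\dagger g-X^\dagger\Gamma g}_2\le\norm{(I-\Gamma)X}\le\sqrt{2/D}.
\end{equation}
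The map $\Gamma$ sets the corresponding variables to zero.
We claim that it can be chosen so that the four-particle part of $\Gamma g$ is $\nu^2/2$, for a quadratic $\nu$ with $\norm\nu^4\le2$.

For bosons, delete the mode of $\ell$ (if $\ell\ne0$) and put $\nu=\sqrt{g_0}\,\Gamma\omega$.
In suitable modes $\nu=\sum_i\sigma_iz_i^2/\sqrt2$ with $\sigma_i\ge0$, and
\[
1\ge\norm{\nu^2/2}^2=\sum_{i<j}\sigma_i^2\sigma_j^2+\frac32\sum_i\sigma_i^4\ge\frac12\norm\nu^4.
\]
For fermions, write $\sqrt{g_0}\,\omega=\sum_i\sigma_iz_{2i-1}z_{2i}$ with $\sigma_1\ge\sigma_2\ge\dots\ge0$, and delete $z_1$ and $z_2$.
The four-particle part of $g$ has squared norm $\sum_{i<j}\sigma_i^2\sigma_j^2\le1$.
Since $\sigma_j^4\le\sigma_1^2\sigma_j^2$, the remainder $\nu$ satisfies $\norm\nu^4=(\sum_{j\ge2}\sigma_j^2)^2\le2$.
This proves the claim.

Write $\nu[\cdot]$ for the coefficients of $\nu$.
The coefficient of $a_{i\alpha}b_\alpha a'_{j\beta}b'_\beta$ in $\nu^2/2$ is
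\[
\nu[a_{i\alpha}b_\alpha]\,\nu[a'_{j\beta}b'_\beta]\pm\nu[a_{i\alpha}a'_{j\beta}]\,\nu[b_\alpha b'_\beta]+\nu[a_{i\alpha}b'_\beta]\,\nu[b_\alpha a'_{j\beta}].
\]
Sum over $\alpha,\beta$, divide by $D$, and apply Cauchy--Schwarz to the last two terms.
This gives
\[
(X^\dagger\Gamma g)_{ij}=\ip{q_i}\nu\ip{q'_j}\nu+O(1/D).
\]
By~\eqref{eq:delete}, $X^\dagger g$ is within $O_d(D^{-1/2})$ of a matrix of rank at most one.
Hence $\norm{X^\dagger g}_1\le c+O_d(D^{-1/2})$, and it remains to fix $D$ large enough.

\emph{Step 3: choice of $h$.}
Let $\lambda'=\lambda/(16\sqrt d)$.
We choose $h$ with particles only in the spare modes, such that no $g\in\GG$ has both $\abs{\ip hg}\ge\lambda'$ and $\norm{X^\dagger g}_2\ge\lambda'$.

For fermions, let $h$ fill $2L$ spare modes.
Only even $g$ matter.
By the normal form of $\omega$, the particle number $N$ in a state~\eqref{eq:exp} is twice a sum of independent Bernoulli variables.
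So $\operatorname{Var}N\le2\,\mathbb EN$ on all of $\GG^+$.
If both inequalities hold, Chebyshev's inequality puts both $4$ and $2L$ within $\sqrt{2\,\mathbb EN}/\lambda'$ of $\mathbb EN$.
The first condition bounds $\mathbb EN$ in terms of $\lambda'$, so the second fails for large $L$.

For bosons, let $h$ be a squeezed vacuum in one spare mode.
The Gaussian states with $\norm{X^\dagger g}_2\ge\lambda'$ have overlap bounded away from zero with a fixed faithful thermal state.
This overlap is $\det(V+V_0)^{-1/2}\exp(-\frac12r^T(V+V_0)^{-1}r)$, where $r,V$ are the mean and covariance of $g$, and $V_0$ is the thermal covariance.
Hence $V$ and $r$ are bounded, and these states form a precompact set.
As the squeezing grows, $h$ tends weakly to zero, so its overlap with this set tends to zero uniformly.

Finally, for unitary $U$ and $g\in\GG$,
\[
\abs{\ip{h+c^{-1}X(U)}g}\le\abs{\ip hg}+c^{-1}\norm{X^\dagger g}_1.
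\]
By Step~2 both terms are at most $1+\lambda/2$, and by Step~3 one of them is at most $\lambda/2$.
This proves (ii).
\end{proof}

\subsection{Reduction from fidelity estimation}
We use two known results about density matrices $\rho$ on $\CC^d$.
\begin{enumerate}[(a),itemsep=0pt]
\item There is a constant $\zeta>0$ such that, for all large $d$, estimating $\tr\sqrt\rho/\sqrt d$ to within $\zeta$ with probability $2/3$ requires $\Omega(d^2/\log^4d)$ copies~\cite[Thms.~1.7 and~5.18]{Wang}.
We may assume that $1/\zeta\ge2$ is an integer.
\item For each $l$ there is a channel that maps $\rho^{\ot l}$ to $\mathbb E_V\proj{\sqrt\rho\,V}^{\ot l}$ for all $\rho$~\cite{TWZ}.
Here $V$ is a Haar-random unitary, and matrices are viewed as vectors in $\CC^d\ot\CC^d$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:embed} with
\[
d=\Bigl\lfloor\Bigl(\frac{\zeta\Delta}{48\eps}\Bigr)^2\Bigr\rfloor,\qquad\lambda=\frac{\zeta\Delta}{2R}.
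\]
If $\eps_0$ is small, then $d$ is large enough for (a), and $\zeta\sqrt d\ge2$.
Fix $a\in\{\zeta,2\zeta,\dots,1\}$ and put $A=a\sqrt d/c\ge2$.
We have $\Delta/A\ge6\eps/\zeta$ and $\Delta/A=O(\eps)$, so we may also assume $2\Delta/A\le1$.
By the intermediate value theorem there is $\eta\in[\Delta/A,2\Delta/A]$ with $\sqrt{1-\eta^2}+\eta A=R$.
For $\norm M_2=1$, define the state
\[
\psi_M=\sqrt{1-\eta^2}\,h+\eta X(M).
\]
If $\norm M_1\le a\sqrt d$, then $\psi_M\in\EE_\xi$ by Lemma~\ref{lem:embed}(i).

Suppose instead that $\norm M_1\ge(a+\zeta)\sqrt d$.
Choose a unitary $U$ with $\tr U^\dagger M=\norm M_1$, and let $y=h+c^{-1}X(U)$.
Then
\[
\norm y\le\frac{2\sqrt d}c,\qquad\ip y{\psi_M}\ge R+\frac{\eta\zeta\sqrt d}c,\qquad R\lambda=\frac{\zeta\Delta}2\le\frac{\eta\zeta\sqrt d}{2c}.
\]
By Lemma~\ref{lem:embed}(ii), every $\phi\in\EE_\xi$ has $\abs{\ip y\phi}\le R+R\lambda$.
Hence $\norm{\psi_M-\phi}\ge\eta\zeta/4\ge3\eps/2$.
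This holds for every phase of $\phi$, so $\abs{\ip\phi{\psi_M}}^2\le1-\eps^2$.
An $n$-copy extent test therefore distinguishes the two cases.

Now take $M=\sqrt\rho\,V$ with $V$ Haar-random, so that $\norm M_1=\tr\sqrt\rho$.
Since $h$ is orthogonal to the image of $X$,
\[
\psi_M^{\ot n}=\sum_{l=0}^n\Bigl[\binom nl\eta^{2l}(1-\eta^2)^{n-l}\Bigr]^{1/2}Y_l\,M^{\ot l}
\]
for isometries $Y_l$ that do not depend on $M$.
Averaging over the phase of $V$ removes the cross terms between different $l$.
By (b), we can thus prepare $\mathbb E_V\proj{\psi_M}^{\ot n}$ by drawing $l$ from the binomial distribution and consuming $l$ copies of $\rho$.
The expected cost is $n\eta^2=O(n\eps^2)$ copies.

For each of the constantly many values of $a$, run the test a constant number of times and take the majority.
Output the least accepted $a$.
With probability at least $0.9$, this is within $\zeta$ of $\tr\sqrt\rho/\sqrt d$.
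By Markov's inequality, we may abort after $O(n\eps^2)$ copies and still succeed with probability $2/3$.
Now (a) gives $n\eps^2=\Omega(d^2/\log^4d)$, which is the first term of the bound.

For the second term, the case $a=\zeta$, $M=I/\sqrt d$ shows that $\eps$-far states exist.
By continuity, some state $\psi$ has trace distance exactly $\eps$ from $\EE_\xi$.
Choose $\phi\in\EE_\xi$ within trace distance $2\eps$ of it.
The test distinguishes $\phi^{\ot n}$ from $\psi^{\ot n}$, so the Helstrom bound gives $(1-4\eps^2)^n\le4\delta(1-\delta)$.
Thus $n=\Omega(\eps^{-2}\log\frac1\delta)$.
\end{proof}

\end{document}
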